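# Streaming Annotation of Nearly Uniform Browse Trails in One, Two and Three Passes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Panigrahi and Gollapudi annotate $m$ web domains with $n$ keywords by finding the frequent (keyword, domain) pairs in a stream of browse trails. For importance threshold $\theta$, their algorithm keeps about $1/\theta$ counters per domain, which is optimal for general heavy hitters. Their model, however, assumes that domains with the same hidden keyword receive the same traffic up to a factor $1\pm\varepsilon$. We ask how much memory this assumption saves.

For $m\ge n^3$ and $n\ge1/\theta$, we show that, up to polylogarithmic factors, $1+\varepsilon/\theta$ bits per domain suffice in one pass, $1+\varepsilon^{3/2}/\theta$ in two passes, and $1+\varepsilon^2/\theta$ in three. The first bound is optimal for one pass, and the third for every constant number of passes from three on, even for a weak form of annotation. The second is optimal for finding the frequent pairs when $n$ is at least quasi-polynomial in $1/\theta$.

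**Categories and Subject Descriptors:** H.3 [Information Storage and Retrieval]; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Streaming Algorithms, Heavy Hitters, Browse Trails, Lower Bounds

## 1. INTRODUCTION

A commerce search engine that cannot match a query exactly has to offer substitutes. Panigrahi and Gollapudi [15] proposed learning good substitutes from the pages that users visit after a search. Their central step attaches to every web domain a short list of keywords, one of which describes its content. Since browse logs are large, they carry out this step in a stream, by running the Misra–Gries algorithm [13] on (keyword, domain) pairs.

Consider a thousand shops that all sell `Pentax` cameras. The *uniformity* assumption of [15] says that they see nearly the same mix of queries: so many for `Pentax`, so many for `Nikon`, and so on. Misra–Gries records this mix a thousand times. One would like to record it once, together with the names of the shops. But the algorithm is not told which shops belong together, and their counts need not resemble each other until the stream ends. Moreover, a small relative fluctuation in a popular keyword can exceed the entire count of a keyword that must be reported.

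In [15], uniformity is used to prove that the lists are correct. We ask whether it also makes them cheaper to compute, and by how much.

**Our Contributions.** Suppose that each frequency is between $\alpha$ and $\delta$ times its average over the domains with the same hidden keyword, where $1/2\le\alpha\le1\le\delta\le2$. Put
$$\mu=\min\{1-\alpha,\ \delta-1\},\qquad \nu=\max\{1-\alpha,\ \delta-1\}.$$
We study list annotation and the underlying frequent pair problem in the single-keyword model of [15], with a fixed positive tolerance in its proportionality assumption. For $m\ge n^3$ and $n\ge 1/\theta$ we obtain the following bounds, up to polylogarithmic factors.

| Passes | Bits per domain that suffice for both problems | Matching lower bound holds for |
|---|---|---|
| 1 | $1+\mu/\theta$ | both problems |
| 2 | $1+\mu\sqrt\nu/\theta$ | frequent pairs, if $n\ge\exp(C\log^6(1/\theta))$ |
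| any constant $\ge3$ | $1+\mu\nu/\theta$ | both problems |

The algorithms are randomized and run in polynomial time. The algorithm of [15], like the optimal algorithm for unrestricted streams [4], uses at least order $1/\theta$ bits per domain. At $\mu=\nu=\sqrt\theta$, for example, our three bounds are $\theta^{-1/2}$, $\theta^{-1/4}$ and $1$.

The hardest part is the two-pass lower bound. A hard instance must conceal a set of large entries in each domain. Uniformity allows only $n$ different sets, which is far too few for the usual chain-rule argument. We construct a small family of sets that does the same job.

## 2. MODEL AND PROBLEM DEFINITION

We follow [15]. There is a set $Q$ of $n$ keywords, a set $P$ of $m$ domains, and a hidden map $I:P\to Q$. The *class* of $q$ is $P_q=I^{-1}(q)$, of size $m_q$. The trails form a stream of weighted pairs $(q,p)$ in arbitrary order. Weights have fixed precision, so we take them to be positive integers.

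Let $f_{qp}$ be the total weight of $(q,p)$, and let $f_p$ be the column of domain $p$. Put $n_q=\sum_pf_{qp}>0$ and $F=\sum_qn_q$. The *similarity* of $q$ to $q'$ is $s_{qq'}=\sum_{p\in P_{q'}}f_{qp}/n_q$. Given $\theta\in[1/n,1)$, keyword $q$ is *important* if $s_{qq}>\theta$.

### 2.1 Assumptions

An instance $(f,I)$ is *valid* if it has the following three properties.

- **Positive bias.** $s_{qq}\ge s_{qq'}$ for all $q,q'$.
- **Uniformity.** $\alpha s_{qq'}n_q/m_{q'}\le f_{qp}\le\delta s_{qq'}n_q/m_{q'}$ for all $q,q'$ and $p\in P_{q'}$.
- **Proportionality.** $\beta m_q/m\le n_q/F\le\gamma m_q/m$ for all $q$.

Throughout, $1/2\le\alpha\le1\le\delta\le2$. We fix constants $0<\beta<1<\gamma$ and an accuracy $0<\sigma\le1/2$, on which all hidden constants may depend. The algorithm knows these parameters. Every class is nonempty, so $n\le m$.

An algorithm with $r$ passes and space $S$ reads the same stream $r$ times and keeps $S$ bits. Its output is determined by its final state and its random bits. It must be correct with probability at least $2/3$ on each valid instance. The notation $\tilde O$ hides powers of $\log(mF)$, and "w.h.p." means with failure probability at most an arbitrarily small inverse polynomial in $m$. Matrix norms and the product $\circ$ are entrywise.

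### 2.2 The Two Problems

**List annotation.** Output a list $L_p$ for each domain, with average length $O(1/\theta)$. Whenever $q=I(p)$ is important, we require $q\in L_p$ (*completeness*) and $s_{q'q}>T$ for all $q'\in L_p$ (*soundness*). As in [15], we aim for $T=\Omega(\theta^2)$. In *weak* list annotation, $T=0$ and the lists may have any length.

**Frequent pairs.** Let $\tau=\alpha\beta\theta F/m$. Report every pair with $f_{qp}\ge\tau$ and no pair with $f_{qp}<(1-\sigma)\tau$. This is the task that [15] gives to Misra–Gries.

If $q=I(p)$ is important, uniformity and proportionality give $f_{qp}>\tau$. Hence a solution to either problem solves weak list annotation.

Our algorithms compute an implicit matrix $\hat f$ with
$$|\hat f_{qp}-f_{qp}|\le\tfrac\sigma2\max\{\tau,f_{qp}\}\quad\text{for all }q,p.\tag{1}$$
They also count each $n_q$ exactly. The next lemma adapts the list construction of [15].

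**LEMMA 1.** *An estimate satisfying (1) solves both problems, with $T=\big(\frac{(1-\sigma)\alpha\theta}{(1+\sigma)\delta}\big)^2$.*

PROOF. Reporting the pairs with $\hat f_{qp}\ge(1-\sigma/2)\tau$ solves the frequent pair problem. At most $2F/\tau=O(m/\theta)$ pairs are reported, and each has $|\hat f_{qp}-f_{qp}|\le\sigma f_{qp}$.

Let $\alpha'=(1-\sigma)\alpha$ and $\delta'=(1+\sigma)\delta$. Give a reported pair $(q',p)$ the score $\hat f_{q'p}/n_{q'}$. Put $q'$ in $L_p$ if its score is at least $\alpha'\theta/\delta'$ times the largest score at $p$.

For $p\in P_q$, the score of $q'$ lies in $[\alpha',\delta']\cdot s_{q'q}/m_q$. If $q$ is important, it is reported with score above $\alpha'\theta/m_q$, and no score exceeds $\delta'/m_q$. Completeness and soundness follow. □

## 3. ALGORITHMS

Let $e_p$ be the $\ell_1$ distance from $f_p$ to the mean column of its class. Call $p$ *typical* if $e_p$ is at most twice its average over the class. At least half of each class is typical. Choose one typical domain per class, and let $f^*$ be the matrix in which each column is replaced by the chosen column of its class.

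**LEMMA 2.** *We have $\|f-f^*\|_1\le6\mu F$, and $|f_{qp}-f^*_{qp}|\le4\nu f_{qp}$ for all $q,p$.*

PROOF. The positive deviations from the class means sum to at most $(\delta-1)F$. The negative ones sum in absolute value to at most $(1-\alpha)F$. The two sums are equal, so $\sum_pe_p\le2\mu F$. The triangle inequality gives $\|f-f^*\|_1\le3\sum_pe_p$. The second claim holds because $(\delta-\alpha)/\alpha\le4\nu$. □

Write $\Psi(x)=\sum_i\min\{x_i^2,1\}$, which is at most both $\|x\|_1$ and $\|x\|_2^2$. We use CountSketch [5] in the following form.

**LEMMA 3.** *There is a linear sketch of $n\times m$ matrices with $O(\Gamma\log m)$ counters that, for any fixed $x$ and $\eta$ with $\Psi(x/\eta)\le\Gamma$, w.h.p. recovers every entry of $x$ within $\eta$.*

PROOF. Hash the entries with random signs into $10\Gamma$ buckets, using pairwise independence. Bound the chance that a given entry collides with one larger than $\eta$ by a union bound, and apply Chebyshev's inequality to the remaining entries. The error exceeds $\eta$ with probability at most $\Psi(x/\eta)/(10\Gamma)$. Take the median of $O(\log m)$ copies. □

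### 3.1 One Pass

We cluster the columns, recover one column per cluster, and subtract the result from a sketch of $f$. The clusters become known only after the stream ends, so their columns must be extracted from sums chosen in advance.

**LEMMA 4.** *In one pass and $\tilde O(m+n^2)$ space, one can w.h.p. compute a matrix $h$ with $\tilde O(n)$ distinct columns and $\|f-h\|_1=O((\mu+\theta)F)$.*

PROOF. *Clustering.* Indyk's linear sketch [8] uses $O(\log m)$ counters and w.h.p. estimates the $\ell_1$ norm of a vector within a factor of two. Applying the same sketch to all columns gives numbers $D(p,p')\in[1,2]\cdot\|f_p-f_{p'}\|_1$.

The cost of a set of centres in $P$ is $\sum_p\min_cD(p,c)$. A single centre costs at most $2mF$. By Lemma 2, some $n$ centres cost at most $12\mu F$. Add centres greedily, as in [12]. Savings are subadditive, so each step multiplies the excess over $12\mu F$ by at most $1-1/n$. With a predetermined number $k=O(n\log m)$ of centres, the cost is at most $\Phi=(12\mu+\theta)F$.

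Let $c(p)$ be the centre nearest to $p$ under $D$, let $D_p=D(p,c(p))$, and let $C_c$ denote the nonempty clusters. Define
$$b_c=\frac\Phi k+\sum_{p\in C_c}D_p,\qquad \omega_p=D_p+\frac{b_{c(p)}}{|C_{c(p)}|}.$$
Then $\sum_cb_c\le2\Phi$ and $\sum_p\omega_p\le3\Phi$.

*Sums.* Before the pass, for each $j\le\lceil\log_2m\rceil$, draw $\Theta(k\log m)$ sets $Y\subseteq P$. Each set includes each domain independently with probability $1/(12k2^j)$. Store the sets, whose total size is w.h.p. $\tilde O(m)$, and maintain $\sum_{p\in Y}f_p$ for each of them.

Say that $Y$ *suits* $c$ if

- $Y\cap C_c$ is a single domain $p_0$, and $D_{p_0}\le2b_c/|C_c|$;
- $\sum_{p\in Y\setminus C_c}\omega_p\le b_c/(2|C_c|)$.

Take $j$ with $|C_c|\le2^j<2|C_c|$. At least half of $C_c$ qualifies as $p_0$, so the first event has probability $\Omega(1/k)$. The second is independent of it. Its sum has expectation at most $b_c/(4|C_c|)$, so it holds with probability at least $1/2$. Thus w.h.p. every $c$ has a suitable set $Y_c$, which we can identify from the stored data.

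*Recovery.* Start from $h_c=0$ and repeat the simultaneous update
$$h_c\leftarrow\sum_{p\in Y_c}f_p-\sum_{p\in Y_c\setminus C_c}h_{c(p)}.$$
Let $\zeta=\max_c|C_c|\,\|h_c-f_c\|_1/b_c$. After an update, the error at $c$ is at most
$$D_{p_0}+\max\{1,\zeta\}\sum_{p\in Y_c\setminus C_c}\omega_p.$$
So the new value of $\zeta$ is at most $2+\max\{1,\zeta\}/2$. Initially $\zeta\le mk/\theta$, and after $O(\log m)$ updates $\zeta\le5$. Giving domain $p$ the column $h_{c(p)}$ yields $\|f-h\|_1\le\Phi+5\sum_cb_c\le11\Phi$. □

**THEOREM 1.** *For $\Lambda\ge1$, one pass and $\tilde O\big(m+n^2+\frac{\mu m}{\Lambda\theta}\big)$ space suffice to estimate every $f_{qp}$ within $\sigma\Lambda\tau/2$, w.h.p. In particular, both problems can be solved in one pass and $\tilde O(m+n^2+\mu m/\theta)$ space.*

PROOF. Alongside Lemma 4, keep an independent sketch of $f$ from Lemma 3, and subtract the sketch of $h$ at the end. For $\eta=\sigma\Lambda\tau/2$,
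$$\Psi((f-h)/\eta)\le\|f-h\|_1/\eta=O(m+\mu m/(\Lambda\theta)).$$
The case $\Lambda=1$ gives (1). □

### 3.2 Two and Three Passes

Later passes can reduce the weight of entries that are known to be large, and with it their noise.

**Representatives.** In the first pass, use reservoir sampling to draw $O(n\log m)$ independent domains from each distribution $(f_{qp}/n_q)_p$. Positive bias gives $s_{qq}\ge1/n$. Hence a sample for $q$ is a typical member of $P_q$ with probability at least $\alpha s_{qq}/2\ge1/(4n)$. W.h.p. the resulting set $R$ of $\tilde O(n^2)$ domains contains a typical member of every class. From now on, $f^*$ is formed from such members. The algorithm does not know which they are.

**LEMMA 5.** *Let $w\in[0,1]^{Q\times P}$ have entries of $O(\log mF)$ bits that are computable from memory. Suppose that $\Psi(w\circ(f-f^*)/\eta)\le\Gamma$ for known $\eta$ and $\Gamma$. Then one more pass and $\tilde O(m+n^3+\Gamma)$ space suffice to estimate every $w_{qp}f_{qp}$ within $\eta$, w.h.p.*

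PROOF. We first give a test for the size of $\Psi$. Let $\xi$ have independent symmetric entries in $\{-1,0,1\}$, each nonzero with probability $\lambda$. We claim that
$$\Pr(|\langle\xi,x\rangle|>1)\le\lambda\Psi(x),\qquad\text{and}\qquad \Pr(|\langle\xi,x\rangle|>1)\ge\tfrac1{12}\ \text{ if }\lambda\Psi(x)\ge8.\tag{2}$$
Call $x_i$ large if $|x_i|>1$. The first bound follows from a union bound on the large entries and Chebyshev's inequality on the others.

For the second bound there are two cases. If there are at least $4/\lambda$ large entries, one of them is sampled with probability at least $1-e^{-4}$. At least one of its two signs then gives $|\langle\xi,x\rangle|>1$. Otherwise, the contribution of the other entries has variance $v\ge4$ and fourth moment at most $v+3v^2$. By the Paley–Zygmund inequality, its absolute value exceeds 1 with probability at least $9/52$. Adding an independent symmetric variable loses at most a factor of two. This proves (2).

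During the pass, store $f_{p'}$ exactly for all $p'\in R$. For each $\lambda=2^{-j}$ with $0\le j\le\lceil\log_248n\rceil$, draw $O(\log m)$ vectors $\xi$, and maintain $\langle\xi,w_p\circ f_p\rangle$ for all $p$. Also keep an independent sketch of $w\circ f$ from Lemma 3.

For $p'\in R$, put $x^{pp'}=w_p\circ(f_p-f_{p'})/\eta$. Accept $(p,p',j)$ if $|\langle\xi,x^{pp'}\rangle|>1$ for at most a $1/24$ fraction of the vectors at level $j$. By (2), w.h.p. all triples with $2^j\ge48\Psi(x^{pp'})$ are accepted, and all triples with $\Psi(x^{pp'})\ge8\cdot2^j$ are rejected.

For each $p$, choose a $p'$ that is accepted with the least $j$. It satisfies
$$\Psi(x^{pp'})\le8+768\min_{p''\in R}\Psi(x^{pp''}).$$
These values sum to $O(m+\Gamma)$. Subtract the chosen columns $w_p\circ f_{p'}$ from the sketch and apply Lemma 3. □

We may assume that $\mu\ge\theta$, since otherwise Theorem 1 already gives the bounds below.

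**THEOREM 2.** *Both problems can be solved in two passes and $\tilde O(m+n^3+\mu\sqrt\nu\,m/\theta)$ space.*

PROOF. In the first pass, apply Theorem 1 with $\Lambda=\nu^{-1/2}$. If an estimate is at least $2\Lambda\tau$, then $f_{qp}\ge\Lambda\tau$ and the estimate satisfies (1). Give these entries weight 0 and all others weight 1.

Entries of weight 1 have $f_{qp}\le3\Lambda\tau$. For $\eta=\sigma\tau/2$, Lemma 2 gives
$$\Psi(w\circ(f-f^*)/\eta)\le\frac{12\nu\Lambda\tau\cdot6\mu F}{\eta^2}=O(\mu\sqrt\nu\,m/\theta).$$
Lemma 5 now supplies (1) for the remaining entries. □

**THEOREM 3.** *Both problems can be solved in three passes and $\tilde O(m+n^3+\mu\nu m/\theta)$ space.*

PROOF. The first pass computes $h$ and $R$. We drop the indices $q,p$. For each entry, let $H$ be the least number $2^i\tau$ with integer $i\ge0$ that is at least $h$. Set $w=\tau/H$ and $\eta=\sigma\tau/16$.

Since $wf\le\tau+|f-h|$, the quantity $z=w|f-f^*|$ is at most $4\nu(\tau+|f-h|)$. It is also at most $|f-f^*|$. If $|f-h|\le\tau$, then $z^2\le8\nu\tau|f-f^*|$. Otherwise $z\le8\nu|f-h|$. Therefore
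$$\Psi(w\circ(f-f^*)/\eta)\le\frac{8\nu\tau\|f-f^*\|_1}{\eta^2}+\frac{8\nu\|f-h\|_1}{\eta}=O(m+\mu\nu m/\theta).$$
By Lemma 5, the second pass estimates each entry within $\sigma H/16$. This satisfies (1) if $H=\tau$. It also does so if the estimate is at least $H/4$, because then $f\ge H/8$.

Every other entry has $h>H/2$ and $f\le9H/32$, and hence $f\le2|f-h|$. In the third pass, let $w$ be the indicator of these entries. Lemma 2 gives $\Psi(w\circ(f-f^*)/\eta)\le8\nu\|f-h\|_1/\eta$, so Lemma 5 applies within the same space. □

## 4. LOWER BOUNDS

In this section $m\ge n^3$. All instances have $F\le m^{O(1)}$ after scaling to integers. A pair of weight $w$ can be supplied by $w$ trails of one click each.

Weak list annotation always needs $\Omega(m)$ bits. Indeed, for any surjective $I$, setting $f_{qp}=1$ if $I(p)=q$ and $0$ otherwise gives a valid instance whose lists reveal $I$. In each theorem below we may therefore assume that the second term is at least a large constant times $m$. In particular, $\mu/\theta$ is at least a large constant.

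Fix a small constant $c_0>0$ depending on $\beta$ and $\gamma$, and put
$$B=\lceil(c_0\nu)^{-1/2}\rceil,\qquad K=B^2,\qquad\kappa=1/K.$$
Thus $\kappa\le c_0\nu$ and $K=\Theta(1/\nu)$.

### 4.1 Constructing Valid Instances

A *plan* uses fewer than $n$ keywords: $k$ *core* keywords, whose classes are the core classes, and some *outer* keywords. It specifies a number $V>0$ and a *level* $v_{qc}\ge0$ for each of these keywords $q$ and each core class $c$. We require the following.

- For core $q$, we have $v_{qc}\in\{0,v_{qq}\}$ and $\sum_cv_{qc}=V$.
- For outer $q$, the sum $V_q=\sum_cv_{qc}$ is at least $V$ and at least $2\max_cv_{qc}$. Also $\sum_{q\text{ outer}}V_q\le kV$.

Set $\ell=\lfloor m/(8k)\rfloor$ and $t=\lfloor c_0\mu\ell/\nu\rfloor$. Since $\ell\ge n^2/16$, $n\theta\ge1$ and $\mu/\theta$ is large,
$$t\ge n,\qquad\kappa\ell\ge10,\qquad kt=\Omega(\mu m/\nu).\tag{3}$$

Each core class $c$ has a *quota* $t_c\le t$. There are $\sum_ct_c$ *active* domains, which will carry the hard input. Unused keywords have level 0. An active domain $p$ *fits* $c$ if $v_{qc}\le f_{qp}\le(1+\kappa)v_{qc}$ for all $q$.

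**LEMMA 6.** *The frequencies and classes of the other domains can be fixed, from the plan and the quotas alone, so that the following holds. Assign the active domains to core classes that they fit, meeting each quota to within one. Then the instance is valid, $F/m\le2V$, and every core keyword has $s_{qq}\ge1/k$.*

PROOF. Let $\lambda=1/(1+\kappa)$ if $\delta-1\ge1-\alpha$, and let $\lambda=1+\kappa$ otherwise. Give class $c$ exactly $\ell-t_c$ *passive* domains. Their frequency is $\lambda v_{qc}$ for $q\ne c$ and $(1+\kappa)\lambda v_{cc}$ for $q=c$.

The class of an outer keyword $q$ consists of $\lceil2\ell V_q/V\rceil$ domains, visited only by $q$, with frequency $V/2$. So far we have used at most $3k\ell+n\le m-n$ domains. Divide the rest among the unused keywords, at least one each. Each is visited only by its own keyword, with frequency $V$.

*Uniformity.* Fix a keyword and a core class, and let $x$ be the passive frequency. The fraction of active domains in the class is at most $\varphi=2c_0\mu/\nu$. If $x=0$, all entries vanish. Otherwise there are two cases.

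- If $\delta-1\ge1-\alpha$, the active entries lie in $[x,(1+3\kappa)x]$. The ratios to the mean then lie in $[1-3\kappa\varphi,\,1+3\kappa]$.
- If not, the active entries lie in $[(1-3\kappa)x,x]$. The ratios then lie in $[1-3\kappa,\,1+6\kappa\varphi]$.

In each case the interval is contained in $[\alpha,\delta]$. On the other classes, frequencies are constant.

*Proportionality.* Entries on core classes are within a factor $1\pm3\kappa$ of their levels, and these classes have size $(1\pm\kappa)\ell$. Hence $n_q/m_q=(1\pm O(\kappa))V$ for every keyword. The same then holds for $F/m$, which suffices when $c_0$ is small.

*Positive bias.* An outer keyword has weight at least $\ell V_q\ge2\ell\max_cv_{qc}$ on its own class. This exceeds its weight on any core class. For core $q$, let $x=\lambda v_{qq}$. Its own class receives at least $x(\ell-1+\kappa\ell-4\kappa t)$, and any other class receives at most $x(\ell+2+3\kappa t)$. The first is larger by (3) and $t\le c_0\ell$. Finally, $q$ visits only the $k$ core classes, so $s_{qq}\ge1/k$. □

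A *filler* is a core keyword with level $V/k$ on every core class. In the constructions below, the stream is divided among players. The last player inserts weight $V/k$ for each filler at each active domain, together with all frequencies fixed by Lemma 6. The keywords in the plan other than fillers are $1,\dots,d$. A *cell* is a pair consisting of one of these keywords and an active domain.

### 4.2 One Pass

**THEOREM 4.** *Weak list annotation in one pass requires $\Omega(m+\mu m/\theta)$ space.*

PROOF. Choose an even $k\in[1/(4\theta),1/(2\theta)]$. Let $d=\lfloor k/(2K)\rfloor=\Theta(\nu/\theta)$, and use $A=kt$ active domains. Alice holds independent uniform subsets $X_1,\dots,X_d$ of the active domains, each of size $A/2$. She inserts weight 2 at $(j,p)$ for each $p\in X_j$. Bob holds an index $i$, and adds $2K$ to every cell outside row $i$.

The plan has $V=k$ and all quotas equal to $t$. Its core consists of keyword $i$ and $k-1$ fillers. Keyword $i$ has level 2 on half of the core classes, including its own, and level 0 on the rest. Each $j\ne i$ is outer, with level $2K$ everywhere.

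Split $X_i$ equally and at random among the first half of the classes, and split its complement equally among the second half. By Lemma 6, the instance is valid and all core keywords are important. The stream does not depend on the split.

Let $Y_i$ be the set of active domains whose lists contain $i$. Soundness requires $Y_i\subseteq X_i$. Completeness requires $Y_i$ to contain a uniformly random $t$-subset of $X_i$. If $|X_i\setminus Y_i|>2k$, this has probability at most $(1-2/k)^{2k}\le e^{-4}$. So with probability at least $2/3-e^{-4}>0.6$, the set $X_i$ is $Y_i$ together with at most $2k$ further domains.

Let $Z$ be the state after Alice's part, and let $U$ denote the random bits. Since $Y_i$ is a function of $(Z,U)$,
$$\mathrm I(X_i;Z\mid U)\ge0.6\log_2\binom A{A/2}-1-2k\log_2(A+1)=\Omega(A),$$
where we used that $t\ge n\ge k$ is large. The $X_i$ are independent, so $S=\Omega(dA)=\Omega(\mu m/\theta)$. □

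### 4.3 Many Passes

We need a distributional form of the gap-$\ell_\infty$ bound of Bar-Yossef, Jayram, Kumar and Sivakumar [3]. The proof is theirs, and we include it to obtain this exact form.

Consider the path $(0,0),(1,0),(1,1),(2,1),\dots,(J,J)$. For each of $N$ cells $e$, independently choose a uniform edge $W_e$ of the path and a uniform endpoint $(a_e,a'_e)$ of that edge. We call this the *$J$-path distribution*. It has $a_e-a'_e\in\{0,1\}$, and $a$ and $a'$ are independent given $W$.

Two players holding $a$ and $a'$ run a protocol with public randomness $U$ and a transcript $\Pi$ of at most $b$ bits. Let $\mathcal P^e$ be the law of $(U,W_{-e},\Pi)$. Let $\mathcal P^e_{uv}$ be this law when $(a_e,a'_e)$ is replaced by $(u,v)$.

**LEMMA 7.** *For $u\in\{0,J\}$, we have $\frac1N\sum_ed_{TV}(\mathcal P^e_{uJ},\mathcal P^e)\le8J\sqrt{b/N}$.*

PROOF. Let $d_H$ be the Hellinger metric, with $d_H^2(\mathcal P,\mathcal P')=1-\sum\sqrt{\mathcal P\mathcal P'}$. We use three facts from [3].

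1. $d_{TV}\le\sqrt2\,d_H$.
2. If a fair bit selects a sample from $\mathcal P$ or $\mathcal P'$, the mutual information between bit and sample is at least $d_H^2(\mathcal P,\mathcal P')$.
3. The transcript laws of a two-party protocol satisfy $d_H^2(\mathcal P_{0J},\mathcal P_{JJ})\le2d_H^2(\mathcal P_{00},\mathcal P_{JJ})$.

The third fact applies to $\mathcal P^e_{uv}$ because, given $W_{-e}$, the players can sample the other cells privately.

By independence, $\sum_e\mathrm I(a_e,a'_e;\Pi\mid W,U)\le b$. By fact 2, the squared Hellinger lengths of the $2J$ edges, summed over all cells, total at most $2Jb$. Let $D_e$ be the Hellinger length of the whole path for cell $e$. By Cauchy–Schwarz, the average of $D_e$ is at most $2J\sqrt{b/N}$.

The law $\mathcal P^e$ is a mixture of laws on the path, so $d_{TV}(\mathcal P^e_{JJ},\mathcal P^e)\le\sqrt2D_e$. Facts 1 and 3 give $d_{TV}(\mathcal P^e_{0J},\mathcal P^e_{JJ})\le2D_e$. □

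**THEOREM 5.** *Weak list annotation in $r$ passes requires $\Omega(m+\mu\nu m/(r\theta))$ space.*

PROOF. Take $k$ as in Theorem 4 and $d=k/2$. The core consists of $1,\dots,d$ and fillers $1',\dots,d'$. Keyword $j$ has level 0 on class $j'$ and level $K$ on all other core classes, so $V=(k-1)K$. Classes $1,\dots,d$ have quota $t$ and the others have quota 0. There are $N=d^2t$ cells.

Draw $(a,a')$ from the $K$-path distribution. Alice inserts $a_e$ and Bob inserts $K-a'_e$. Every cell has frequency $K$ or $K+1$, so every equal split of the active domains among classes $1,\dots,d$ is valid.

Let $\mathcal O$ be the set of cells $(j,p)$ with $j\notin L_p$. If $|\mathcal O|>4d^2$, some row contains more than $4d$ of them. Completeness then holds for a random split with probability at most $e^{-4}$. Thus a uniformly random cell lies in $\mathcal O$ with probability at most $1/3+e^{-4}+4/t\le0.4$.

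Now replace the inputs at $e=(j,p)$ by $(0,K)$. Then $f_{jp}=0$, and assigning $p$ to class $j'$ gives a valid instance. Keyword $j'$ is important and $s_{jj'}=0$, so $e\in\mathcal O$ with probability at least $2/3$.

The $2r$ states at the ends of the players' parts form a transcript that, with $U$, determines $\mathcal O$. Lemma 7 gives $8K\sqrt{2rS/N}\ge1/4$. By (3), $S=\Omega(N/(rK^2))=\Omega(\mu\nu m/(r\theta))$. □

### 4.4 Two Passes

The hard instance has three scales. Most cells have frequency about $K$, and one exceptional cell has frequency $0$ or $B=\sqrt K$. About a $1/K$ fraction of the cells are *masked*, with frequency about $K^2$. Noise on the masked cells prevents the first pass from locating the exception. Noise on the ordinary cells then prevents the second pass from reading its value.

**Construction of the masks.** Domains in one class must share a mask, so only a few masks are available. We obtain them from a Nisan–Wigderson design [14].

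**LEMMA 8.** *For $2\le K\le d$, there are a set $\mathcal Y$ of $\exp(O(\log^6d))$ seeds and sets $M(y)\subseteq E(y)\subseteq[d]$ with the following property. For each $j\in[d]$, there is a coupling $(y,y')$ of two uniform seeds such that*
$$\Pr(j\in E(y))\le\frac1K,\qquad M(y')\setminus\{j\}\subseteq E(y),\qquad\Pr(j\in M(y')\mid y)\ge\frac1{4K}.$$

PROOF. Let $g=\lceil\log_2d\rceil$, and let $L\in[C_1g^3,2C_1g^3]$ be prime, for a large constant $C_1$. Associate the rows with distinct polynomials of degree less than $g$ over $\mathbb F_L$. Their graphs have $L$ points each, and any two share fewer than $g$ points. A seed assigns a bit to each point of $\mathbb F_L^2$. The *weight* of a row is the number of ones on its graph.

Let $X$ be binomial with parameters $L$ and $1/2$. Let $T_0$ be the least integer with $\Pr(X\ge T_0)\le1/K$. Let $E(y)$ consist of the rows of weight at least $T_0$, and $M(y)$ of those of weight at least $T_0+g$.

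Obtain $y'$ by resampling the bits on the graph of $j$. Every other weight changes by less than $g$, and the new weight of $j$ is independent of $y$. It remains to show that $\Pr(X\ge T_0+g)\ge1/(4K)$.

Let $i_0=L/2+\sqrt{L\ln K}$. Hoeffding's inequality gives $\Pr(X>i_0)\le K^{-2}\le1/(2K)$. For $0\le i\le i_0+g$, using $\ln K\le g$,
$$\frac{\Pr(X=i+1)}{\Pr(X=i)}=\frac{L-i}{i+1}\ge1-O\!\left(\frac{\sqrt{Lg}+g}L\right)\ge1-\frac1{2(g+1)}.$$
Hence $\Pr(X=i+g+1)\ge\Pr(X=i)/2$ for $0\le i\le i_0$. Sum over $T_0-1\le i\le i_0$, and use $\Pr(X\ge T_0-1)>1/K$. □

**Construction of the instance.** Let $V=\lfloor B/(2\theta)\rfloor$ and $d=\lfloor V/(4K)\rfloor=\Theta(\sqrt\nu/\theta)$. We may assume that $\mu\sqrt\nu/\theta$ is large, so $d\ge K$.

For each seed $y$, create $d$ *ordinary* classes. On these, keyword $j$ has level $K(K+B)$ if $j\in E(y)$, and level $K+B$ otherwise. Also create a class $(y,j,u)$ for each $j\in[d]$ and $u\in\{0,B\}$. It has the same levels, except that keyword $j$ has level $u$.

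All $k=3d|\mathcal Y|$ core keywords are fillers, and $1,\dots,d$ are outer. We have $V\le V_j\le2k(K+B)\le4Kk$, and the largest level of $j$ occurs on at least $d$ classes. So this is a plan whenever $n\ge\exp(C\log^6(1/\theta))$ for a large constant $C$.

Use $A=|\mathcal Y|\lfloor dt/2\rfloor=\Omega(kt)$ active domains, giving $N=dA$ cells. Give the domains independent uniform seeds $\mathbf y=(y_p)$. Cell $(j,p)$ is masked if $j\in E(y_p)$. Draw $(a,a')$ from the $B$-path distribution and, independently, a uniform $x\in\{0,1\}^N$. Put $x'=x$. The stream has three parts, in this order.

1. Alice inserts $a_e$ at each cell.
2. Carol inserts $Kx_e$.
3. Bob inserts $K(K+B)$ at masked cells and $B-a'_e+K(1-x'_e)$ at the others.

Each active domain fits the ordinary classes of its seed. Bob sets the quotas by distributing the domains among these classes. This is possible unless some seed occurs more than $dt$ times, in which case he inserts nothing. By a Chernoff bound and (3), this failure has probability at most $0.01$.

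**THEOREM 6.** *If $n\ge\exp(C\log^6(1/\theta))$, the frequent pair problem requires $\Omega(m+\mu\sqrt\nu\,m/\theta)$ space in two passes.*

PROOF. Let $Z_1,Z_2,Z_3$ be the states after the three parts of the first pass. Let $Z_4$ be the state after Alice's part of the second pass.

For a cell $e=(j,p)$, let $G_e$ be the event that $e$ is unmasked and $x'_e=1$. It has probability at least $1/4$. For $u\in\{0,B\}$ and $z\in\{0,1\}$, condition on $G_e$, and then reset $(a_e,a'_e)=(u,B)$ and $x_e=z$, leaving $x'$ unchanged. Let $\mathcal Q^e_{uz}$ be the resulting law of the *view* $(U,W_{-e},Z_1,\dots,Z_4)$. Put $\Delta=16\sqrt{KS/N}$. We compare the four laws in three steps.

*Step 1: $d_{TV}(\mathcal Q^e_{00},\mathcal Q^e_{B0})\ge0.3$ for every $e$.*

When $z=0$, the frequency of $e$ is $u$, and $p$ fits class $(y_p,j,u)$. The conditioning at most doubles the chance that a seed occurs too often. So with probability at least $0.98$, Lemma 6 shows that the instance is valid and $\tau\le2\theta V\le B$. Thus $e$ is reported with probability at least $0.65$ if $u=B$, and at most $0.35$ if $u=0$.

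Given $(U,W_{-e})$, Alice's input is independent of $\mathcal R=(a',x,x',\mathbf y)$, whose law does not depend on $u$. Fixing the four states imposes one condition on $a$ and a separate condition on $\mathcal R$. Therefore the law of $\mathcal R$ given the view does not depend on $u$ either. The output is a function of the view and $\mathcal R$, so the claim follows.

*Step 2: the average of $d_{TV}(\mathcal Q^e_{01},\mathcal Q^e_{B1})$ over $e$ is at most $8\Delta$.*

When $z=1$ we have $x=x'$. Merge Carol and Bob, treat $(x,\mathbf y)$ as additional public randomness, and apply Lemma 7 with $J=B$ and $b=4S$. On average, each of $\mathcal P^e_{0B}$ and $\mathcal P^e_{BB}$ is within $\Delta$ of $\mathcal P^e$. The event $G_e$ depends only on the public randomness, so conditioning on it multiplies distances by at most 4.

*Step 3: for each $u$, the average of $d_{TV}(\mathcal Q^e_{u0},\mathcal Q^e_{u1})$ over $e$ is at most $2\Delta$.*

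Fix values of $U$ and $Z_1$, so that $Z_2$ is an $S$-bit function of $x$. Let $\mathcal E(\mathbf y)$ be the set of masked cells, and define $\mathcal M(\mathbf y)$ in the same way from the sets $M(y_p)$. For uniform $x$, put
$$\iota_e(\mathbf y)=\mathrm I\big(x_e;Z_2\mid x\text{ outside }\mathcal E(\mathbf y)\cup\{e\}\big).$$
Since the bits of $x$ are independent, every set $\mathcal M$ of cells satisfies
$$\sum_{e\in\mathcal M}\mathrm I(x_e;Z_2\mid x\text{ outside }\mathcal M)\le S.\tag{4}$$

For $e=(j,p)$, obtain $\mathbf y'$ by applying the coupling of Lemma 8 for row $j$ to $y_p$. Then $\mathcal M(\mathbf y')\subseteq\mathcal E(\mathbf y)\cup\{e\}$. Conditioning on further independent bits cannot decrease the information about $x_e$. So whenever $e\in\mathcal M(\mathbf y')$,
$$\iota_e(\mathbf y)\le\mathrm I\big(x_e;Z_2\mid x\text{ outside }\mathcal M(\mathbf y')\big).$$
Given $\mathbf y$, this event has probability at least $1/(4K)$. Also, $\mathbf y'$ is uniform for every $e$. Taking expectations and summing by (4),
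$$\sum_e\mathbb E\,\iota_e(\mathbf y)\le4KS.\tag{5}$$

Let $\lambda_e(U,Z_1)\in[0,1]$ be the total variation distance between the laws, for $z=0$ and $z=1$, of the triple
$$(\mathbf y,\ x'\text{ on the unmasked cells},\ Z_2).$$
For a fixed $\mathbf y$ that leaves $e$ unmasked, this distance is at most $\sqrt{2\iota_e(\mathbf y)}$, by facts 1 and 2 in Lemma 7. The cell is unmasked with probability at least $1/2$. Hence (5) gives
$$\frac1N\sum_e\lambda_e(U,Z_1)\le2\sqrt{8KS/N}\le\Delta$$
for every value of $(U,Z_1)$.

Given $(U,W,a,a')$, the view is a function of this triple, because Carol contributes to it only through $Z_2$. Therefore $d_{TV}(\mathcal Q^e_{u0},\mathcal Q^e_{u1})$ is at most the expectation of $\lambda_e(U,Z_1)$ under $\mathcal P^e_{uB}$. Replacing this law by $\mathcal P^e$ changes the expectation by at most $\Delta$ on average over $e$. Under $\mathcal P^e$, the law of $(U,Z_1)$ does not depend on $e$, so the remaining average is at most $\Delta$. This proves Step 3.

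The triangle inequality now gives $0.3\le12\Delta$. By (3),
$$S=\Omega(N/K)=\Omega\!\left(\frac{\sqrt\nu}\theta\cdot\frac{\mu m}\nu\cdot\nu\right)=\Omega(\mu\sqrt\nu\,m/\theta).\qquad\square$$

## 5. RELATED WORK

The model, the list annotation problem and its reduction to heavy hitters are due to Panigrahi and Gollapudi [15]. Bhattacharyya, Dey and Woodruff [4] determined the one-pass space complexity of heavy hitters on unrestricted insertion streams. At the threshold used here, their bound is $m/\theta$ up to logarithms. We know of no earlier space bounds that improve with the uniformity parameters.

Several papers exploit structure in the frequencies. The closest to our one-pass algorithm is the bias-aware sketch of Chen and Zhang [6], which estimates one scalar and subtracts it from all coordinates. Our baseline consists of $n$ unknown vectors attached to an unknown partition, and the noise scales with it. Learned sketches [7] treat heavy items separately using an oracle, and Schmierer and Bercea [17] recover that advantage on skewed streams with a classical one-pass algorithm. Kveton et al. [10] use a Naive Bayes assumption to save space for subcube heavy hitters. Lahiri, Mukherjee and Tirthapura [11] study a different, conditional notion of heavy pairs. Indyk, Price and Woodruff [9] showed that several rounds of measurement help in sparse recovery.

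Theorem 4 is an indexing argument, and Theorem 5 rests on [3], which Price and Woodruff [16] applied to sparse recovery. Lemma 8 plays a role like that of the nearly complete Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [1]. Such graphs were used for two-pass graph streaming lower bounds by Assadi and Raz [2]. By allowing quasi-polynomially many masks, we lose only a constant factor in (5), which is what gives the exact exponent in Theorem 6.

## 6. CONCLUSION

When $m\ge n^3$ and $n\ge1/\theta$, uniformity with slack $\varepsilon$ reduces the $1/\theta$ cost per domain by a factor $\varepsilon$ in one pass, $\varepsilon^{3/2}$ in two, and $\varepsilon^2$ in three. These savings hold up to polylogarithmic factors and down to a floor of one bit per domain. No constant number of further passes improves on the last bound.

Two gaps remain, both for two passes. Our matching lower bound needs quasi-polynomially many keywords. It also applies only to frequent pairs: for list annotation itself, we show only that the cost per domain lies between $1+\mu\nu/\theta$ and $1+\mu\sqrt\nu/\theta$, up to polylogarithmic factors. All results are asymptotic, and we have not tested the algorithms on browse logs.

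## 7. REFERENCES

[1] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

[2] S. Assadi and R. Raz. Near-quadratic lower bounds for two-pass graph streaming algorithms. In *FOCS*, 2020.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4):702–732, 2004.

[4] A. Bhattacharyya, P. Dey, and D. P. Woodruff. An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems. In *PODS*, 2016.

[5] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[6] J. Chen and Q. Zhang. Bias-aware sketches. *PVLDB*, 10(9), 2017.

[7] C.-Y. Hsu, P. Indyk, D. Katabi, and A. Vakilian. Learning-based frequency estimation algorithms. In *ICLR*, 2019.

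[8] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 53(3):307–323, 2006.

[9] P. Indyk, E. Price, and D. P. Woodruff. On the power of adaptivity in sparse recovery. In *FOCS*, 2011.

[10] B. Kveton, S. Muthukrishnan, H. T. Vu, and Y. Xian. Finding subcube heavy hitters in analytics data streams. In *WWW*, 2018.

[11] B. Lahiri, A. P. Mukherjee, and S. Tirthapura. Identifying correlated heavy-hitters in a two-dimensional data stream. arXiv:1310.1161, 2013.

[12] J.-H. Lin and J. S. Vitter. $\varepsilon$-approximations with minimum packing constraint violation. In *STOC*, 1992. See also N. E. Young, K-medians, facility location, and the Chernoff–Wald bound, in *SODA*, 2000.

[13] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2, 1982.

[14] N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 49(2):149–167, 1994.

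[15] D. Panigrahi and S. Gollapudi. Result enrichment in commerce search using browse trails. In *WSDM*, 2011.

[16] E. Price and D. P. Woodruff. $(1+\varepsilon)$-approximate sparse recovery. In *FOCS*, 2011.

[17] L. Schmierer and I.-O. Bercea. The heavy hitter oracle: Enhancing frequency estimation in skewed data streams. arXiv:2611.39793, 2026.
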